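# Instability Margins under Positivity-Preserving Perturbations with Application to the Repressilator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust instability radius of an unstable system is the infimal $H_\infty$ norm of a stable perturbation that stabilizes it. In a biochemical model, the perturbation should also keep all concentrations and production rates nonnegative. We ask whether this requirement enlarges the radius. We first determine the set of values taken, at any point of the open right half plane, by the transfer functions of norm at most one whose impulse response is nonnegative apart from the direct term. It follows that a phase lead at the gain peak costs at least $c=4.6033\ldots$ times the group delay that it costs without positivity. The constant is sharp. We then give a necessary and sufficient condition for positivity-preserving perturbations to reach the small gain bound. It applies to strictly proper scalar systems with two unstable poles and a single nondegenerate resonance peak of height greater than one, at which the response is not real. Finally, we consider the three-gene repressilator with Hill coefficients at least one and one perturbed production rate, taking the shift of the equilibrium into account. Positivity leaves its margin unchanged if and only if a worst-case static gain is positive and the margin does not exceed an explicit threshold between $2/c$ and $3/c$.

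## 1 Introduction

The robustness of an oscillator can be measured by the size of the smallest perturbation that stabilizes its equilibrium. Hara, Iwasaki and Hori (2022) developed this idea for perturbations $\delta(s)$ whose static gain also moves the equilibrium. They computed the resulting margin $\mu_*$ for the repressilator (Elowitz and Leibler, 2000), with one production rate multiplied by $1+\delta(s)$. To pass from instability to oscillation, their Proposition 3 assumes that the perturbed system leaves the positive orthant invariant. The margin itself is computed without any such restriction. Their worst-case perturbation has an impulse response with a negative part, so it cannot be realized by a linear system whose states and output are nonnegative. This raises the question whether $\mu_*$ is still the margin when the unmodeled dynamics must preserve positivity, as intermediate steps of gene expression do.

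We answer this question for the three-gene repressilator with Hill coefficients at least one (Theorem 4). The margin is unchanged in the example of Hara, Iwasaki and Hori (2022), but positivity can enlarge it in two ways. First, stabilization requires a phase lead, which a positive kernel can supply only with a large group delay. We find this delay exactly (Theorem 1 and Proposition 1) and deduce an exactness criterion for a class of systems with two unstable poles (Theorem 2). Second, a positivity-preserving perturbation whose static gain is as negative as its norm permits must be constant. Hence the sign of the worst-case static gain matters (Theorem 3). When the margin does increase, we give a lower bound for a fixed loop gain, and the exact value under an additional sensitivity condition.

The closest earlier result is the phase change rate theorem of Hara et al. (2024), which identifies first order all-pass functions as the optimal unconstrained perturbations. It has been extended to discrete time (Kao et al., 2024) and to networks (Hara et al., 2026), in both cases without a sign constraint. Here the first order all-pass functions with phase lead are inadmissible, and geometric trains of delays take their place. Theorem 1 strengthens one side of the inequality of Brune (1931) for positive real functions. Its proof uses test functions in the manner of linear programming bounds (Cohn and Elkies, 2003); see Efimov, Gaál and Révész (2016) for other extremal problems on nonnegative positive definite functions. The stabilizing effect of distributed delays has been studied without a norm constraint, for example by Bernard (2009).

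Section 2 treats fixed linear time-invariant (LTI) systems, and Section 3 treats parametrized ones. Section 4 applies the results to the repressilator, and Section 5 states what remains open. The longer proofs are in the appendices.

Throughout, $\Re$ and $\Im$ denote real and imaginary parts. ORHP and CRHP stand for the open and closed right half planes. The stable proper real rational functions form the space $\mathbb{RH}_\infty$, and $\|\cdot\|$ is the supremum norm on the imaginary axis. We write $\theta_0=4.4934\ldots$ for the root of $\tan\theta=\theta$ in $(\pi,3\pi/2)$, and
$$
c:=-\frac{\theta_0}{\sin\theta_0}=4.6033\ldots,\qquad\text{so that}\qquad \frac1c=\max_{u>0}\frac{-\sin u}{u}.
$$

## 2 Positive Instability Radius for LTI Systems

### 2.1 Definition and preliminary results

Let $g=n_g/d_g$ be a strictly proper real rational function in lowest terms, with at least one pole in the ORHP and none on the imaginary axis. A perturbation $\delta\in\mathbb{RH}_\infty$ *stabilizes* $g$ if $d_g-\delta n_g$ has no zero in the CRHP. The robust instability radius $\rho_*$ is the infimum of $\|\delta\|$ over such $\delta$.

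Suppose that a production rate $z$ is replaced by $\tilde z=(1+\delta)z$, realized as
$$
\dot\xi=A\xi+Bz,\qquad \tilde z=C\xi+Dz. \tag{1}
$$
The signals $\xi$ and $\tilde z$ remain nonnegative for all nonnegative $z$ and $\xi(0)$ if and only if $B$, $C$, $D$ and the off-diagonal entries of $A$ are nonnegative (Farina and Rinaldi, 2000). We call $\delta$ *positivity preserving*, and write $\delta\in\mathbb P$, if $1+\delta$ has such a realization with $A$ Hurwitz. Constants $\delta\ge-1$ are included. Define
$$
\rho_+:=\inf\{\|\delta\|:\ \delta\in\mathbb P\text{ stabilizes }g\}.
$$
The small gain bound (Hara, Iwasaki and Hori, 2022, Lemma 1) gives
$$
\rho_p:=1/\|g\|\le\rho_*\le\rho_+ .
$$

Our lower bounds use only the sign of the impulse response. Let $\mathbb F$ be the set of functions
$$
f(s)=\int_{[0,\infty)}e^{-st}\,dm(t),\qquad |f(s)|\le1\ \text{ in the CRHP},
$$
where $m$ is a finite real measure that is nonnegative on $(0,\infty)$. The atom at $t=0$ may be negative. The set $\mathbb F$ is convex, contains the constants in $[-1,1]$, and contains $\delta/\rho$ whenever $\delta\in\mathbb P$ and $\|\delta\|\le\rho$. Since $m(\{0\})=f(+\infty)\ge-1$, the function $1+f$ is the transform of a nonnegative measure. Therefore
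$$
|1+f(s)|\le 1+f(0)\qquad(f\in\mathbb F,\ \Re s\ge0). \tag{2}
$$

Stabilization is tied to the value set $\mathbb V(s):=\{f(s):f\in\mathbb F\}$ by the usual homotopy argument.

**Lemma 1.** *Let $\sigma\ge0$, and let $g$ have a pole in $\Re s>\sigma$. If $\delta\in\mathbb P$ stabilizes $g$, then there are $t\in[0,1]$ and $s=\sigma+j\omega$, $\omega\ge0$, such that*
$$
1/g(s)=t\delta(s)\in\|\delta\|\,\mathbb V(s).
$$

*Proof.* After clearing the denominator of $\delta$, the function $d_g-t\delta n_g$ becomes a polynomial whose degree is independent of $t$. It has a root in $\Re s>\sigma$ for $t=0$ and none in the CRHP for $t=1$. Hence it has a root on $\Re s=\sigma$ for some $t$, and by symmetry one with $\omega\ge0$. Coprimeness gives $n_g(s)\neq0$ there. ∎

### 2.2 Values of positivity-preserving perturbations

The set $\mathbb F$ contains the all-pass functions
$$
L_a(s):=\frac{a-s}{a+s}=-1+\frac{2a}{s+a}\qquad(a>0)
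$$
and
$$
E_{r,T}(s):=\frac{e^{-sT}-r}{1-re^{-sT}}=-r+(1-r^2)\sum_{i\ge1}r^{i-1}e^{-isT}\qquad(0\le r<1,\ T>0).
$$
Both have static gain one, and
$$
\frac{1+L_a}{1-L_a}=\frac as,\qquad \frac{1+E_{r,T}}{1-E_{r,T}}=\frac{1-r}{1+r}\coth\frac{sT}2. \tag{3}
$$

Rescaling time shows that $\mathbb V(\lambda s)=\mathbb V(s)$ for $\lambda>0$. Also $\mathbb V(\bar s)=\overline{\mathbb V(s)}$, and $\mathbb V(s)=[-1,1]$ for real $s$. In the ORHP it therefore suffices to consider $\Im s=1$.

**Theorem 1.** *Let $s=\sigma+j$ with $\sigma>0$. Let $T_1\in(\pi,3\pi/2)$ and $T_2\in(\pi,2\pi)$ be the unique solutions of*
$$
\sigma\tan T_1=\tanh\sigma T_1,\qquad e^{\sigma T_2}(\cos T_2-\sigma\sin T_2)=1 .
$$
*Then $T_1<T_2$, and $v\in\mathbb V(s)$ if and only if*
$$
1-|v|^2\ge-2\sigma\,\Im v, \tag{4}
$$
$$
(1-|v|^2)\,|\sin T_1|\ge2\sinh(\sigma T_1)\,\Im v, \tag{5}
$$
$$
\Im\big[\bar s\,(e^{sT}v-1)\big]\ge0\quad\text{for all }T\in[T_1,T_2]. \tag{6}
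$$
*The boundary of $\mathbb V(s)$ consists of the point $-1$, the three arcs $\{L_a(s):a>0\}$, $\{E_{r,T_1}(s):0\le r<1\}$ and $\{e^{-sT}:T_1\le T\le T_2\}$, and the segment from $e^{-sT_2}$ to $1$.*

The proof is in Appendix A. Inequality (4) is classical, and (5) and (6) express the effect of positivity. Since $\sinh u\ge u$ and $|\sin T_1|\le T_1/c$, inequality (5) gives
$$
2c\,\frac\sigma\omega\,\Im v\le1-|v|^2\le2(1+\Re v)\qquad\big(v\in\mathbb V(\sigma+j\omega),\ \ \sigma,\omega>0\big). \tag{7}
$$
The second inequality is just $|1+v|^2\ge0$.

We now let $s$ approach the imaginary axis. For $\omega>0$ and a phase lag $\theta\in(0,2\pi)\setminus\{\pi\}$, define $\Gamma(\theta)>0$ and $f_\theta\in\mathbb F$ as follows.

| Range | $\Gamma(\theta)$ | $f_\theta$ |
|---|---|---|
| $0<\theta<\pi$ | $\sin\theta$ | $L_a$ with $a=\omega\cot(\theta/2)$ |
| $\pi<\theta\le\theta_0$ | $-c\sin\theta$ | $E_{r,\theta_0/\omega}$ with $\dfrac{1-r}{1+r}=\dfrac{\cot(\theta/2)}{\cot(\theta_0/2)}$ |
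| $\theta_0\le\theta<2\pi$ | $\theta$ | $e^{-s\theta/\omega}$ |

**Proposition 1.** *Let $s_n\to j\omega$ from the ORHP, and let $v_n\in\mathbb V(s_n)$ tend to $e^{-j\theta}$. Then*
$$
\liminf_{n\to\infty}\frac{-\ln|v_n|}{\Re s_n}\ge\frac{\Gamma(\theta)}{\omega}. \tag{8}
$$
*In particular, if $f\in\mathbb F$ is analytic at $j\omega$ and $f(j\omega)=e^{-j\theta}$, then*
$$
-\omega\,\frac{d}{d\omega}\angle f(j\omega)\ge\Gamma(\theta). \tag{9}
$$
*The function $f_\theta$ satisfies these hypotheses and attains equality in (9).*

The proof is in Appendix B. Without positivity, the optimal bound in (9) is $|\sin\theta|$ (Hara et al., 2024). Thus positivity costs nothing for a lag of less than half a period. For a lead, that is, for $\theta\in(\pi,2\pi)$, it multiplies the least group delay by at least $c$.

### 2.3 A class of systems for which exactness can be decided

Let $\mathbb G$ be the set of systems $g$ as in Section 2.1 with the following properties.

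- There are exactly two poles in the ORHP, counted with multiplicity.
- The gain $|g(j\omega)|$ attains its maximum only at $\pm\omega_p$, where $\omega_p>0$, and its second derivative there is negative.
- The value $g(j\omega_p)$ is not real.

For $g\in\mathbb G$ put
$$
\theta:=\angle g(j\omega_p)\in(0,2\pi),\qquad \tau:=\omega_p\,\frac{d}{d\omega}\angle g(j\omega)\Big|_{\omega=\omega_p}.
$$

**Theorem 2.** *Let $g\in\mathbb G$ and $\rho_p<1$. Then $\rho_+=\rho_p$ if and only if*
$$
\tau\ge\Gamma(\theta). \tag{10}
$$

We prove this in Section 3.3, together with its parametrized version. For comparison, Hara et al. (2024) show that $\tau>|\sin\theta|$ is sufficient and $\tau\ge|\sin\theta|$ is necessary for $\rho_*=\rho_p$, for strongly stabilizable systems of this type. Theorem 2 includes the case of equality, in which the limiting closed loop has double poles on the imaginary axis.

## 3 Positive Instability Radius for Parametrized LTI Systems

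### 3.1 Definition of the margin $\mu_+$

Let $\mathbb E$ be an open interval containing $0$. For $e\in\mathbb E$, let $g_e$ be the linearization at the equilibrium produced by the static gain $\delta(0)=e$. We assume that $g_e$ is strictly proper, with coprime numerator and monic denominator of fixed degree, and that its coefficients are real analytic in $e$. Define
$$
\mu_*:=\inf\{\|\delta\|:\ \delta\in\mathbb{RH}_\infty,\ \delta(0)\in\mathbb E,\ \delta\text{ stabilizes }g_{\delta(0)}\},
$$
and define $\mu_+$ in the same way with $\delta\in\mathbb P$.

Put $\rho_p(e):=1/\|g_e\|$ if $g_e$ has a pole in the ORHP and none on the imaginary axis, and $\rho_p(e):=0$ otherwise. Since $|\delta(0)|\le\|\delta\|$,
$$
\mu_p:=\inf_{e\in\mathbb E}\max\{|e|,\rho_p(e)\}\le\mu_*\le\mu_+ .
$$
Hara, Iwasaki and Hori (2022) reach the lower bound by adjusting the static gain of an all-pass function with a slow filter. By (2), such an adjustment is not always possible in $\mathbb P$.

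### 3.2 Lemmas for the exact analysis

The next two lemmas give necessity and sufficiency, respectively. Both are proved in Appendix C.

**Lemma 2.** *Let $g\in\mathbb G$, and let strictly proper systems $g_n$ of the same order converge to $g$ coefficientwise. Suppose that $\delta_n\in\mathbb P$ stabilizes $g_n$, that $\|\delta_n\|\to\rho_p=1/\|g\|$, and that $\delta_n(0)\to e$. Then $g$ satisfies (10), and*
$$
2|\cos(\theta/2)|\le1+e/\rho_p. \tag{11}
$$

**Lemma 3.** *Let $\rho\in\mathbb E\cap(0,1)$. Suppose that $g_\rho\in\mathbb G$ satisfies (10) and $\|g_\rho\|=1/\rho$. Suppose also that*
$$
\frac{\partial}{\partial e}|g_e(j\omega_p)|\,\Big|_{e=\rho}\ge0, \tag{12}
$$
*where $\omega_p$ is the peak frequency of $g_\rho$. Then for every $\varepsilon>0$ there is a $\delta\in\mathbb P$ that stabilizes $g_{\delta(0)}$ and satisfies $\rho<\delta(0)=\|\delta\|<\rho+\varepsilon$.*

### 3.3 Exact analysis

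We call the elements of
$$
\mathbb M:=\{e:\ |e|\le\mu_p,\ \rho_p(e)=\mu_p\}
$$
the *worst-case static gains*.

**Theorem 3.** *Suppose that $0<\mu_p<1$, that $[-\mu_p,\mu_p]\subset\mathbb E$, and that $g_e\in\mathbb G$ for $|e|\le\mu_p$.*

*(i) If $\mu_+=\mu_p$, then $g_e$ satisfies (10) and (11) for some $e\in\mathbb M\setminus\{-\mu_p\}$.*

*(ii) If $\mu_p\in\mathbb M$ and $g_{\mu_p}$ satisfies (10), then $\mu_+=\mu_*=\mu_p$.*

*In particular, when $\mathbb M\subset\{-\mu_p,\mu_p\}$, the hypothesis of (ii) is necessary and sufficient for $\mu_+=\mu_p$.*

*Proof of Theorems 2 and 3.* Theorem 2 follows from Lemmas 2 and 3 with $g_n=g_e=g$. For the necessity part, pass to a subsequence along which $\delta_n(0)$ converges.

For Theorem 3, note that $\rho_p(e)$ is continuous on a neighborhood of $[-\mu_p,\mu_p]$. The definition of $\mu_p$ gives $\rho_p(e)\ge\mu_p$ in the interior of this interval, and hence on all of it.

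(i) Choose $\delta_n\in\mathbb P$ stabilizing $g_{e_n}$, where $e_n=\delta_n(0)$, with $\|\delta_n\|\to\mu_p$. We may assume that $e_n\to e\in[-\mu_p,\mu_p]$. Since $\rho_p(e_n)\le\|\delta_n\|$, we have $e\in\mathbb M$, and Lemma 2 applies. Because $\theta\ne\pi$, inequality (11) excludes $e=-\mu_p$.

(ii) Let $\omega_p$ be the peak frequency of $g_{\mu_p}$. For $|e|\le\mu_p$,
$$
|g_e(j\omega_p)|\le1/\rho_p(e)\le1/\mu_p=|g_{\mu_p}(j\omega_p)|.
$$
This gives (12) with $\rho=\mu_p$, and Lemma 3 yields $\mu_+\le\mu_p$. ∎

## 4 Applications to the Repressilator

### 4.1 Model

We take the perturbed model of Hara, Iwasaki and Hori (2022):
$$
\begin{aligned}
\dot x_1&=-\alpha_1x_1+(1+\delta)z, &\qquad z&=\beta_1\psi_1(x_3),\\
\dot x_2&=-\alpha_2x_2+\beta_2\psi_2(x_1), & \psi_i(x)&=\frac{K_i^{\nu_i}}{K_i^{\nu_i}+x^{\nu_i}},\\
\dot x_3&=-\alpha_3x_3+\beta_3\psi_3(x_2),
\end{aligned} \tag{13}
$$
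with $\alpha_i,\beta_i,K_i>0$ and $\nu_i\ge1$.

Realize $1+\delta$ by (1). Inspection of the faces of the orthant shows that $\{(x,\xi)\ge0\}$ is invariant exactly when (1) satisfies the sign conditions of Section 2.1. Thus $\mu_+$ is the margin under orthant invariance when the states of the perturbation count as concentrations. We do not treat the weaker requirement that $x$ alone remain nonnegative when the perturbation starts at rest.

For $e\in\mathbb E:=(-1,\infty)$, the equilibrium is determined by
$$
x_1=(1+e)\Phi(x_1),\qquad \Phi:=\tfrac{\beta_1}{\alpha_1}\psi_1\circ\tfrac{\beta_3}{\alpha_3}\psi_3\circ\tfrac{\beta_2}{\alpha_2}\psi_2 .
$$
Since $\Phi>0>\Phi'$ on $(0,\infty)$, the solution $x_1(e)$ is unique, analytic and strictly increasing. Write
$$
P(s):=\prod_{i=1}^3(s+\alpha_i)=s^3+ps^2+qs+\ell_0 .
$$
Then $g_e$ is given by
$$
g(s)=\frac{-k}{P(s)+k} \tag{14}
$$
with $k=k(e):=\ell_0|\Phi'(x_1(e))|$. By the Routh test, (14) is stable for $0<k<k_c$ and has two poles in the ORHP for $k>k_c$, where
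$$
k_c:=pq-\ell_0=(\alpha_1+\alpha_2)(\alpha_2+\alpha_3)(\alpha_3+\alpha_1)\ge8\ell_0 .
$$

We use two facts from Hara, Iwasaki and Hori (2022, Proposition 2, Theorem 1 and Section 4.2). First, $\rho_*=\rho_p$ for (14) when $k>k_c$. Second, if $k(0)>k_c$, then $\mu_*$ is the infimum of $\rho_p(e)$ over the largest interval containing $0$ on which $|e|<\rho_p(e)$.

### 4.2 Robustness properties

Let $\bar\Omega$ be the solution in $(q,\infty)$ of
$$
(3\Omega-q)^2+4p^2\Omega=c^2(\Omega-q)^2,
$$
and define
$$
\bar\mu:=\frac{c\,(\bar\Omega-q)^2}{2pk_c+(\bar\Omega-q)(3\bar\Omega-q+2p^2)} . \tag{15}
$$
This threshold depends only on the degradation rates.

**Proposition 2.** *The solution $\bar\Omega$ exists and is unique. For $k>k_c$, the system (14) has the following properties.*

*(i) It belongs to $\mathbb G$. The bound $\rho_p$ lies in $(0,1)$, is continuous and strictly increasing in $k$, and tends to $0$ as $k\downarrow k_c$.*

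*(ii) It satisfies (10) if and only if $\rho_p\le\bar\mu$.*

*Moreover,*
$$
0.434\ldots=2/c<\bar\mu\le3/c=0.651\ldots,
$$
*with equality exactly when $\alpha_1=\alpha_2=\alpha_3$.*

The proof is in Appendix D. We can now answer the question of the introduction.

**Theorem 4.** *Consider (13) with $\nu_i\ge1$ and $k(0)>k_c$. The equations $\rho_p(\mu)=\mu$ and $\rho_p(-\mu)=\mu$ have smallest positive solutions $\mu_\uparrow$ and $\mu_\downarrow$, respectively, and $\mu_*=\min\{\mu_\uparrow,\mu_\downarrow\}<1$. Furthermore,*
$$
\mu_+=\mu_*\quad\Longleftrightarrow\quad\mu_\uparrow\le\min\{\mu_\downarrow,\bar\mu\}.
$$

*Proof.* Each $\psi_i'$ is bounded, so $k(e)$ is bounded. By Proposition 2, $\rho_p(e)$ is continuous on $\mathbb E$, positive at $0$, and bounded away from $1$. Hence $\mu_\uparrow$ and $\mu_\downarrow$ exist in $(0,1)$.

To locate $\mathbb M$, we use the minimum principle for maps with negative Schwarzian derivative $\mathcal S$ (Singer, 1978). The elasticities
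$$
l_i:=-x_{i-1}\psi_i'(x_{i-1})/\psi_i(x_{i-1})\in(0,\nu_i),\qquad x_0:=x_3,
$$
satisfy, at the equilibrium,
$$
(1+e)k(e)=\ell_0\,l_1l_2l_3 . \tag{16}
$$
Since $k(0)>8\ell_0$, some $\nu_i$ exceeds $1$. We have $\mathcal S\psi_i=(1-\nu_i^2)/(2x^2)$, so the rule $\mathcal S(u\circ v)=(\mathcal Su\circ v)v'^2+\mathcal Sv$ gives $\mathcal S\Phi<0$. Hence
$$
\big(|\Phi'|^{-1/2}\big)''=-\tfrac12(\mathcal S\Phi)\,|\Phi'|^{-1/2}>0 .
$$
It follows that $k(e)>\min\{k(e_1),k(e_2)\}$ whenever $e_1<e<e_2$. Proposition 2(i) now gives
$$
\rho_p(e)>\min\{\mu_\downarrow,\mu_\uparrow\}\qquad(-\mu_\downarrow<e<\mu_\uparrow).
$$
Outside this interval we have $|e|\ge\min\{\mu_\downarrow,\mu_\uparrow\}$. Together with the formula for $\mu_*$ quoted in Section 4.1, this gives $\mu_p=\mu_*=\min\{\mu_\downarrow,\mu_\uparrow\}$. It also shows that $\mathbb M\subset\{\pm\mu_p\}$, and that $\mu_p\in\mathbb M$ exactly when $\mu_\uparrow\le\mu_\downarrow$. Theorem 3 and Proposition 2(ii) complete the proof. ∎

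### 4.3 Size of the gap

The next two results quantify the two ways in which the margin can increase. Their proofs are in Appendix D. The first concerns a fixed, large loop gain.

**Proposition 3.** *Let $\sigma:=p/(c-3)$ and $k_1:=c\sigma P'(\sigma)-P(\sigma)$. For (14) with $k>k_c$,*
$$
1-k_1/k\le\rho_+\le1-k_c/k .
$$

The second gives the exact margin when the loop gain increases fast enough with $e$. In that case no positivity-preserving dynamics improve on a constant reduction of the production rate.

**Proposition 4.** *Consider (13) with $\nu_i\ge1$. Suppose that $\mu_s\in(0,1)$ satisfies*
$$
(1-\mu_s)\,k(-\mu_s)=k_c,\qquad \frac{d}{de}\,\frac{k_c}{k(e)}\le-\frac{p}{\sqrt q}\quad\text{for }|e|\le\mu_s . \tag{17}
$$
*Then $\mu_+=\mu_s>\mu_*$.*

### 4.4 Illustration by examples

**The experimental parameters.** For their parameter set, Hara, Iwasaki and Hori (2022) report $\mu_\uparrow=0.3218$ and $\mu_\downarrow=0.6027$. Since $0.3218<2/c$, Theorem 4 gives $\mu_+=\mu_*$. Their margin is therefore approached within $\mathbb P$, although by a different perturbation. In rounded values, $\omega_p\approx1.02$, $\theta\approx3.99$, $\tau\approx7.0$ and $\Gamma(\theta)\approx3.5$. The limiting perturbation in Appendix C is $\mu_*E_{r,T}$ with $r\approx0.28$ and $T\approx4.4$ hours.

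**Large loop gain.** Let $\alpha_i=1$ and fix $k>8$. The formulas of Appendix D give $\rho_*=1-\sqrt{8/k}$. By Theorem 2 and Proposition 2,
$$
\rho_+=\rho_*\quad\Longleftrightarrow\quad k\le8\Big(\frac{c}{c-3}\Big)^2=65.9\ldots
$$
Here $k_1=8\big(c/(c-3)\big)^3<190$, so $8/k\le1-\rho_+\le190/k$. Positivity thus changes the order of the distance between the radius and $1$ from $k^{-1/2}$ to $k^{-1}$.

**A gap near the onset of oscillation.** Let $\alpha_i=K_i=1$ and $\nu_i=4$. Any positive point can be made the nominal equilibrium by a choice of the $\beta_i$. Choose it so that $l_2=l_3=3$ and $l_1=8(1+\varepsilon)/9$, which gives $k(0)=8(1+\varepsilon)$. At $\varepsilon=e=0$ we have $d\ln x_1/de=1/(1+l_1l_2l_3)=1/9$, and (16) gives
$$
\frac{k'(0)}{k(0)}=\frac{(4-l_2)-l_2(4-l_3)+l_2l_3(4-l_1)}{9}-1=\frac{17}9>\sqrt3=\frac p{\sqrt q}.
$$
Hence (17) holds for small $\varepsilon>0$, with $\mu_s\sim9\varepsilon/26$. On the other hand, $\rho_p(e)=1-\sqrt{8/k(e)}$ gives $\mu_*=\mu_\downarrow\sim9\varepsilon/35$. Therefore $\mu_+/\mu_*\to35/26$ as $\varepsilon\downarrow0$.

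## 5 Conclusion

We determined the value set of norm-bounded perturbations whose impulse response is nonnegative apart from the direct term. This gave a sharp group delay bound and, for the class $\mathbb G$ with $\rho_p<1$, an exact criterion for the small gain bound to remain tight. For the three-gene repressilator with $\nu_i\ge1$, it decides whether positivity enlarges the instability margin.

Two problems remain open. When the criterion fails, we have no general formula for $\rho_+$ or $\mu_+$. Also, when a worst-case static gain lies strictly between $-\mu_p$ and $\mu_p$, Theorem 3 gives only necessary conditions at that gain. This case does not occur for (13). Settling it calls for a version of Theorem 1 with $f(0)$ prescribed.

## Appendix A. Proof of Theorem 1

A function $Z$ is *positive real* if it is analytic in the ORHP, real on the positive real axis, and satisfies $\Re Z\ge0$. Every such function has a representation (Cauer, 1932)
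$$
Z(z)=\lambda z+\int_{[0,\infty)}\frac{z}{z^2+y^2}\,dW(y), \tag{18}
$$
where $\lambda=\lim_{z\to+\infty}Z(z)/z\ge0$ and $W$ is a nonnegative measure with $\int(1+y^2)^{-1}dW<\infty$. This implies Brune's inequality $|\angle Z(z)|\le|\angle z|$. At $s=\sigma+j$ it reads
$$
\sigma|\Im Z(s)|\le\Re Z(s),\qquad\text{and in particular}\qquad\Im[\bar sZ(s)]\le0 . \tag{19}
$$

**Step 1: two test functions.** For real $u$ put
$$
\varphi(u):=\Im[\bar s\sinh su]=\sigma\cosh\sigma u\,\sin u-\sinh\sigma u\,\cos u,
$$
$$
h(u):=-\Im[\bar se^{su}]=e^{\sigma u}(\cos u-\sigma\sin u).
$$
Their derivatives are
$$
\varphi'(u)=|s|^2\sinh\sigma u\,\sin u,\qquad h'(u)=-|s|^2e^{\sigma u}\sin u .
$$
The function $\varphi$ increases from $0$ on $[0,\pi]$, decreases on $[\pi,2\pi]$, and is negative at $3\pi/2$. Hence $T_1$ is its unique zero in $(0,2\pi]$, and $\varphi\ge0$ on $[0,T_1]$.

The function $h$ has its local maxima at $2\pi i$ for integers $i$, with values $e^{2\pi i\sigma}$. It increases on $[\pi,2\pi]$ from a negative value to $e^{2\pi\sigma}$. Hence $T_2$ exists and is unique, and $h\le1$ on $(-\infty,T_2]$, with equality only at $0$ and $T_2$.

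Since $2\varphi(u)=h(-u)-h(u)$, we have $h(T_1)=h(-T_1)<1$. Thus $T_1<T_2$.

**Step 2: necessity of (4) and (5).** Let $f\in\mathbb F$ and $v=f(s)$. We may assume $f\not\equiv1$. Then $Z:=(1+f)/(1-f)$ is positive real, and
$$
Z(s)=\frac{1-|v|^2+2j\,\Im v}{|1-v|^2}. \tag{20}
$$
So (19) gives (4).

The function $(1+f)/2$ is the transform of a nonnegative measure and has modulus less than one in the ORHP. Hence
$$
Z=\sum_{i\ge1}\Big(\frac{1+f}2\Big)^i
$$
is the Laplace transform of a nonnegative measure $U$, convergent in the ORHP. In particular, $Z$ is nonincreasing on the positive real axis, so $\lambda=0$ in (18). We claim that, for $T\ge0$,
$$
\int_{[0,T]}\varphi(T-t)\,dU(t)=\int J_T(y)\,dW(y), \tag{21}
$$
where
$$
J_T(y):=\int_0^T\varphi(T-t)\cos yt\,dt=\Im\,\frac{|s|^2(\cosh sT-\cos yT)}{s^2+y^2}.
$$
Indeed, $\varphi(0)=0$ and $J_T(y)=O\big(e^{\sigma T}/(1+y^2)\big)$, so both sides of (21) are continuous in $T$. By Fubini's theorem and (18), their Laplace transforms at any real $z>\sigma$ both equal the transform of $\varphi$ multiplied by $Z(z)$. This proves (21).

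Since $\Im(s^2+y^2)^{-1}<0$, replacing $\cos yT$ by $1$ can only increase $J_T(y)$. At $T=T_1$, the left side of (21) is nonnegative. Therefore
$$
0\le\Im\big[\bar s(\cosh sT_1-1)Z(s)\big]=\Im\Big[\bar s\sinh(sT_1)\tanh\frac{sT_1}2\,Z(s)\Big].
$$
The number $\bar s\sinh sT_1$ is real because $\varphi(T_1)=0$. It equals $\sigma\sinh\sigma T_1\cos T_1+\cosh\sigma T_1\sin T_1$, which is negative. Also, $\tanh(sT_1/2)$ is a positive multiple of $\sinh\sigma T_1+j\sin T_1$. It follows that
$$
\sinh(\sigma T_1)\,\Im Z(s)+\sin(T_1)\,\Re Z(s)\le0 .
$$
By (20), this is (5).

**Step 3: necessity of (6).** Let $m$ be the measure of $f$. Fix $T\in[T_1,T_2)$ and put $\Lambda:=\Im[\bar s(e^{sT}v-1)]$. We combine two lower bounds on $\Lambda$.

For the first, fold $m$ about the time $T$:
$$
H(z):=1-\int_{[0,\infty)}e^{-z|t-T|}\,dm(t).
$$
This function is bounded and continuous on the CRHP and analytic in the ORHP. On the imaginary axis,
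$$
\Re H(jy)=1-\Re[e^{jyT}f(jy)]\ge0 .
$$
Hence $H$ is positive real. Moreover,
$$
H(s)=1-e^{sT}v+2\int_{[0,T]}\sinh s(T-t)\,dm(t),
$$
so (19) gives
$$
\tfrac12\Lambda\ge\int_{[0,T]}\varphi(T-t)\,dm(t). \tag{22}
$$

For the second, use $\int dm=f(0)\le1$ and the bound $h\le1$ on $(-\infty,0]$:
$$
\Lambda=1-\int_{[0,\infty)}h(T-t)\,dm(t)\ge\int_{[0,T]}\big(1-h(T-t)\big)\,dm(t). \tag{23}
$$

Put $\kappa:=-\varphi(T)/(1-h(T))\ge0$ and $N:=\varphi+\kappa(1-h)$. By Step 1, $N$ is nonnegative on $[0,T_1]$ and decreases on $[T_1,T]$ to $N(T)=0$. Thus $N(T-t)$ is nonnegative for $0\le t\le T$. It vanishes at $t=0$, the only point where $m$ can be negative. Adding $\kappa$ times (23) to (22) gives
$$
(\tfrac12+\kappa)\Lambda\ge\int_{[0,T]}N(T-t)\,dm(t)\ge0 .
$$
The case $T=T_2$ follows by continuity.

**Step 4: sufficiency.** Let $\mathbb W$ be the set defined by (4)–(6). It is an intersection of discs and half planes, it is compact and convex, and $0$ is an interior point.

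The curve described in the theorem lies in $\mathbb V(s)\subset\mathbb W$. By (3) and (20), its first two arcs give equality in (4) and (5), respectively. Its third arc gives equality in (6). The segment gives equality in (6) for $T=T_2$, because $h(T_2)=1$. Hence the curve lies in $\partial\mathbb W$.

The first arc joins $1$ to $-1$ through the lower half plane, and the rest of the curve returns through the upper half plane. The curve therefore meets every ray from $0$, and so it is all of $\partial\mathbb W$. Since $\mathbb V(s)$ is convex, $\mathbb V(s)=\mathbb W$. ∎

## Appendix B. Proof of Proposition 1

Write $s_n=\sigma_n+j\omega_n$ and apply Theorem 1 with $\sigma=\sigma_n/\omega_n\to0$. Since $-2\ln|v|\ge1-|v|^2$, inequality (8) follows from (4) if $\theta<\pi$, and from (7) if $\pi<\theta\le\theta_0$.

Now let $\theta>\theta_0$. We have $\tan T_1=\tanh(\sigma T_1)/\sigma<T_1$, so $T_1<\theta_0$. Also $h\to\cos$ uniformly on $[\pi,2\pi]$ as $\sigma\to0$, so $T_2\to2\pi$. Write $v_n=|v_n|e^{-j\vartheta_n}$ with $\vartheta_n\to\theta$. For large $n$ we may take $T=\vartheta_n$ in (6), which gives
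$$
|v_n|\,e^{\sigma_n\vartheta_n/\omega_n}\le1 .
$$
This proves (8). Taking $s_n=\sigma_n+j\omega$ and $v_n=f(s_n)$, we obtain (9) from the Cauchy–Riemann equations.

Equality is immediate for the pure delay. By (3), the phase lags $\vartheta(\omega)$ of $L_a$ and $E_{r,T}$ satisfy, respectively,
$$
\cot\frac\vartheta2=\frac a\omega,\qquad \cot\frac\vartheta2=\frac{1-r}{1+r}\cot\frac{\omega T}2 .
$$
Logarithmic differentiation gives $\omega\vartheta'=\sin\vartheta$ in the first case and $\omega\vartheta'=\omega T\sin\vartheta/\sin\omega T$ in the second. The parameters in the table give $\vartheta=\theta$ and $\omega\vartheta'=\Gamma(\theta)$. ∎

## Appendix C. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Put $\rho_n:=\|\delta_n\|$. Choose a strip $0\le\Re s\le\sigma_0$ that contains no pole of $g$. The supremum $\varepsilon_n$ of $|\rho_ng_n-\rho_pg|$ over this strip tends to zero. Set $\sigma_n:=\sqrt{\varepsilon_n}+1/n$.

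For large $n$, Lemma 1 gives $s_n=\sigma_n+j\omega_n$ with $\omega_n\ge0$, and $t_n\in[0,1]$, such that
$$
v_n:=t_n\delta_n(s_n)/\rho_n\in\mathbb V(s_n),\qquad 1/v_n=\rho_ng_n(s_n)=\rho_pg(s_n)+o(\sigma_n).
$$
Since $|v_n|\le1$, strict properness and uniqueness of the peak force $s_n\to j\omega_p$. Hence $v_n\to e^{-j\theta}$ and $t_n\to1$. By the Cauchy–Riemann equations,
$$
-\ln|v_n|=\ln|\rho_pg(j\omega_n)|+\Big(\frac\tau{\omega_p}+o(1)\Big)\sigma_n\le\Big(\frac\tau{\omega_p}+o(1)\Big)\sigma_n .
$$
Together with (8), this proves (10). Applying (2) to $\delta_n/\rho_n$ at $s_n$ and passing to the limit gives $|1+e^{-j\theta}|\le1+e/\rho_p$, which is (11). ∎

**Proof of Lemma 3.** Rescale time so that $\omega_p=1$, and write $g:=g_\rho$, $f:=f_\theta$ and $\Gamma:=\Gamma(\theta)$. All perturbations below are uniformly bounded in the CRHP, and the systems are strictly proper. Hence the CRHP zeros of the characteristic functions stay in a fixed compact set.

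*Step 1: marginal stabilization.* We have $\rho f(j)g(j)=1$. Near $\zeta=0$, expand
$$
\ln[\rho fg](j+\zeta)=a_1\zeta+a_2\zeta^2+a_3\zeta^3+\cdots . \tag{24}
$$
Since $f$ is all-pass and the peak of $g$ is nondegenerate, $a_1=\tau-\Gamma\ge0$ and $\Re a_2>0$.

For $0\le t<1$, the function $\chi_t:=d_g-t\rho fn_g$ has no imaginary zero. It therefore has exactly two zeros in the ORHP, as $\chi_0$ does. Its zeros near $j$ are found by equating (24) to $-\ln t$. As $t\uparrow1$, one of them satisfies
$$
\zeta\sim\frac{-\ln t}{a_1}\quad\text{if }a_1>0,\qquad \zeta\sim\sqrt{\frac{-\ln t}{a_2}}\quad\text{if }a_1=0,
$$
with the principal square root. This zero lies in the ORHP, and together with its conjugate it accounts for both zeros there. By Hurwitz's theorem, $\chi_1$ has no zero in the ORHP. Its only imaginary zeros are $\pm j$. They are simple if $a_1>0$ and double if $a_1=0$.

*Step 2: strict stabilization.* Take $M>0$, $\kappa\in\mathbb R$, and $T>0$ with $e^{-jT}=-f(j)$. For small $\eta>0$ put
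$$
\delta_\eta(s):=\rho(1+\eta)\,f\big((1+\kappa\eta)s\big)+\rho\eta\,\frac MT\,e^{-sT}.
$$
Then
$$
e_\eta:=\delta_\eta(0)=\rho(1+\eta+\eta M/T)=\|\delta_\eta\| .
$$
The function $F(\zeta,\eta):=\ln[\delta_\eta g_{e_\eta}](j+\zeta)$ is analytic near $(0,0)$. With $s=j+\zeta$ and $\gamma(s):=\rho\,\partial_e\ln g_e(s)|_{e=\rho}$, we have
$$
\partial_\eta F(\zeta,0)=1+\kappa\frac{sf'(s)}{f(s)}+\frac MT\,\frac{e^{-sT}}{f(s)}+\Big(1+\frac MT\Big)\gamma(s)=:b_0+b_1\zeta+\cdots .
$$
Since $f'(j)/f(j)=-\Gamma$,
$$
b_0=1+\gamma(j)-j\kappa\Gamma+\frac MT\big(\gamma(j)-1\big),\qquad b_1=M+O(1+|\kappa|+M/T).
$$
The implied constant does not depend on $M$, $T$ or $\kappa$.

By (12), $\Re\gamma(j)\ge0$. For small $M/T$ we therefore have $\Re b_0\ge1/2$. As $\Gamma>0$, we can choose $\kappa$ so that $b_0=\lambda a_2$ with $\lambda>0$. Both $\kappa$ and $\lambda$ stay bounded while $M/T$ is small. Since $\Re(1/a_2)>0$, choosing $M$ large and then $T$ much larger gives
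$$
\Re\,\frac{b_1-\lambda a_3}{a_2}>0 .
$$
Fix these parameters. If $a_1>0$, the zero of $F(\cdot,\eta)$ near $0$ is
$$
\zeta=-\eta b_0/a_1+O(\eta^2).
$$
If $a_1=0$, substitute $\zeta=\sqrt\eta\,u$. The equation $F=0$ becomes
$$
a_2(u^2+\lambda)+\sqrt\eta\,(a_3u^3+b_1u)+O(\eta)=0 ,
$$
and the implicit function theorem gives the two zeros
$$
\zeta=\pm j\sqrt{\lambda\eta}-\eta\,\frac{b_1-\lambda a_3}{2a_2}+O(\eta^{3/2}).
$$
In both cases $\Re\zeta<0$ for small $\eta>0$. By Step 1, CRHP zeros can accumulate only at $\pm j$ as $\eta\to0$. Hence the characteristic function of $\delta_\eta$ and $g_{e_\eta}$ has no CRHP zero for small $\eta>0$. Fix such an $\eta$ with $e_\eta\in\mathbb E$ and $e_\eta<\min\{1,\rho+\varepsilon\}$.

*Step 3: a positive realization.* Replace each delay $e^{-sT'}$ in $\delta_\eta$ by the linear chain $R_n(s):=(1+sT'/n)^{-n}$ (MacDonald, 1978). A term $E_{r,T'}$ becomes
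$$
\frac{R_n-r}{1-rR_n}=-r+(1-r^2)\frac{R_n}{1-rR_n}.
$$
This has norm one and static gain one. The last fraction is a chain of $n$ first order stages closed by a positive feedback of gain $r<1$, so it has a stable realization with the required signs. The same holds for $R_n$ and for $1+L_a$.

The resulting perturbation $\delta$ has $\delta(0)=\|\delta\|=e_\eta<1$. In particular, the direct term of $1+\delta$ is positive, and $\delta\in\mathbb P$. As $n\to\infty$, $\delta$ converges to $\delta_\eta$ uniformly on compact subsets of the CRHP. Hence it stabilizes $g_{e_\eta}$ for large $n$. ∎

## Appendix D. Proofs of Propositions 2, 3 and 4

**Proof of Proposition 2.** We use $p^2\ge3q$ and $q^2\ge3p\ell_0$, each of which is an equality exactly when the $\alpha_i$ coincide. With $\Omega=\omega^2$,
$$
|P(j\omega)+k|^2=(\ell_0+k-p\Omega)^2+\Omega(\Omega-q)^2 .
$$
The derivative of this expression with respect to $\Omega$ is a convex quadratic. For $k>k_c$ it is negative at $0$ and at $q$. It therefore has exactly one positive zero, which is simple and exceeds $q$. So the peak is unique and nondegenerate.

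From now on let $\Omega=\omega_p^2$. The stationarity condition is
$$
2p(k-k_c)=(\Omega-q)(3\Omega-q+2p^2), \tag{25}
$$
which defines an increasing bijection between $k>k_c$ and $\Omega>q$. It is equivalent to
$$
P(j\omega_p)+k=-\frac{\Omega-q}{2p}P'(j\omega_p),\qquad\text{where}\quad P'(j\omega_p)=q-3\Omega+2jp\omega_p .
$$
With $R:=|P'(j\omega_p)|$, we obtain
$$
\rho_p=\frac{(\Omega-q)R}{2pk},\qquad e^{-j\theta}=\frac{P'(j\omega_p)}R,\qquad\tau=\frac{2p\omega_p}{\Omega-q}. \tag{26}
$$
Thus $\theta\in(\pi,3\pi/2)$ and $g\in\mathbb G$. Also $\rho_p\to0$ as $k\downarrow k_c$.

Put $Q:=\tau/|\sin\theta|=R/(\Omega-q)$. Since
$$
Q^2=\Big(\frac{3\Omega-q}{\Omega-q}\Big)^2+\frac{4p^2\Omega}{(\Omega-q)^2},
$$
$Q$ decreases strictly from $\infty$ to $3$ on $(q,\infty)$. As $c>3$, it equals $c$ at exactly one point, which is $\bar\Omega$. By (25),
$$
R^2-4pk=3\Omega^2+2q\Omega-q^2+4p\ell_0>0,
$$
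$$
6pk-R^2=2(p^2-3q)\Omega+2(q^2-3p\ell_0)\ge0 .
$$
Since $Q\rho_p=R^2/(2pk)$, this gives
$$
2<Q\rho_p\le3, \tag{27}
$$
with equality exactly for equal rates. In particular, $\rho_p<1$.

Differentiating $\rho_p=\min_\omega|1+P(j\omega)/k|$ at the minimizer gives
$$
k\,\frac{d\rho_p}{dk}=-\cos\theta-\rho_p=\frac{3\Omega-q}{R}-\rho_p>\frac3Q-\rho_p\ge0 .
$$
This proves (i).

If $\theta\le\theta_0$, condition (10) reads $Q\ge c$. If $\theta>\theta_0$, then (26) gives $\tau>3\tan\theta>3\theta_0>2\pi>c$, so both (10) and $Q\ge c$ hold. Hence (10) is always equivalent to $\Omega\le\bar\Omega$. By (25) and (26), the value of $\rho_p$ at $\bar\Omega$ is (15). Monotonicity now proves (ii), and (27) with $Q=c$ gives the bounds on $\bar\mu$. ∎

For $\alpha_i=1$, equations (25) and (26) reduce to $k=(\Omega+1)^2/2$ and $\rho_p=(\Omega-3)/(\Omega+1)=1-\sqrt{8/k}$, as used in Section 4.4.

**Proof of Proposition 3.** Every constant $\delta$ with $0\le(1+\delta)k<k_c$ lies in $\mathbb P$ and stabilizes (14). This gives the upper bound.

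For the lower bound, suppose that $\delta\in\mathbb P$ stabilizes (14) and that $\rho:=\|\delta\|$ satisfies $(1-\rho)k>k_1$. Since $3\sigma+p=c\sigma$,
$$
P(\sigma+z)=z^3+c\sigma z^2+P'(\sigma)z+P(\sigma).
$$
By the Routh test, $k_1>0$, and $P+k$ has a root in $\Re s>\sigma$ because $k>k_1$. Lemma 1 gives $s=\sigma+j\omega$ and $v\in\mathbb V(s)$ with $k\rho v=-k-P(s)$. Here $\omega>0$, because $\rho<1$ and $P(\sigma)>0$.

By (7), $c\sigma\,\Im v\le\omega(1+\Re v)$. Multiplying by $k\rho/\omega$ gives
$$
c\sigma\big(\omega^2-P'(\sigma)\big)\le c\sigma\omega^2-P(\sigma)-(1-\rho)k .
$$
Thus $(1-\rho)k\le k_1$, a contradiction. ∎

**Proof of Proposition 4.** The function $1+e-k_c/k(e)$ vanishes at $e=-\mu_s$ with positive derivative. Hence constants $\delta=e$ slightly below $-\mu_s$ stabilize $g_e$, and $\mu_+\le\mu_s$.

Integrating (17) gives
$$
\frac{k_c}{k(e)}\le1-\mu_s-\frac p{\sqrt q}(e+\mu_s)\qquad(|e|\le\mu_s), \tag{28}
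$$
so $k(e)>k_c$ on this interval. Suppose that $\delta\in\mathbb P$ stabilizes $g_e$, where $e=\delta(0)$ and $\|\delta\|<\mu_s$. Write $k=k(e)$. Lemma 1 with $\sigma=0$ gives $\omega\ge0$ and $t\in[0,1]$ such that
$$
w:=t\delta(j\omega)=-1-P(j\omega)/k .
$$
We have $\Re w>-\mu_s$. Inequality (2), applied to $\delta/\mu_s$, gives $|\Im w|\le e+\mu_s$. On the other hand, (28) yields
$$
\frac{p(\omega^2-q)}k=1+\Re w-\frac{k_c}k>\frac p{\sqrt q}(e+\mu_s)>0 .
$$
Hence $\omega>\sqrt q$ and $\Im w=\omega(\omega^2-q)/k>e+\mu_s$, a contradiction. So $\mu_+=\mu_s$.

Finally, $\mu_*\le\mu_s$, and $k(e)$ is strictly increasing for $|e|\le\mu_s$. Therefore $\rho_p(\mu_*)>\rho_p(-\mu_*)\ge\mu_*$, which means that $\mu_\uparrow>\mu_\downarrow$. Theorem 4 gives $\mu_+>\mu_*$. ∎
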